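# Sharp Bounds on the Worst Memoryless Additive Noise at Rates above the Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power-constrained additive channels whose noise is i.i.d. with second moment at most $\sigma^2$. Gaussian noise minimizes the capacity in this class. We prove that at no rate above the Gaussian capacity does it maximize the correct-decoding exponent: a worst noise exists, and every worst noise is bounded. The Gaussian exponent becomes an upper bound for the whole class when its noise variance is multiplied by $6/\pi$, and no smaller factor works for all rates and powers. We determine the worst exponent in the limit of high signal-to-noise ratio. At every fixed signal-to-noise ratio, we find the leading term of its excess over the Gaussian exponent as the rate decreases to capacity. Below capacity, for noises with a density, the best factor for the Gaussian random coding exponent is $\pi/2$.

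## I. Introduction

Among noises of a given power, Gaussian noise gives an additive channel the smallest capacity [1], [2]. The Gaussian capacity formula is therefore a guarantee for every memoryless noise. Above capacity, performance is measured by the exponent with which the probability of correct decoding vanishes. For discrete memoryless channels this exponent is due to Arimoto [3] and to Dueck and Körner [4]. Oohama [5] computed it for the Gaussian channel.

Cheng and Nakiboğlu [6] later added a polynomial prefactor to the converse, and Joudeh and Tan [7] studied critical rates above capacity. These works treat a fixed channel. For non-Gaussian noise, known results include the dispersion of nearest-neighbor decoding [8], error exponents without a power constraint [9], and upper bounds on the error exponent for generalized Gaussian noise [10]. We know of no earlier result on the worst noise above capacity.

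This paper asks how far the formula of [5] remains a guarantee when only the noise power is known. For i.i.d. noise we obtain the following answers.

- It fails as a guarantee at every rate above capacity and every signal-to-noise ratio (SNR).
- A power margin of $6/\pi$, or 2.81 dB, always restores it. No smaller margin works for all rates and SNRs.
- At fixed SNR, the loss is asymptotic to an explicit multiple of $(R-C)^3$ as $R\downarrow C$.
- In the high-SNR limit the worst exponent has an explicit formula. Uniform noise attains that limit when $R-C\ge0.302$ nats.

We do not obtain a closed form for the worst exponent at a general rate and SNR.

The main step is to recognize the Gaussian solution of the min-max problem in [5] as an equality case of the sharp reverse Young inequality [12]. The link between Young's inequality and entropy inequalities goes back to Lieb [13] and to Dembo, Cover and Thomas [14]. We also use the known maximizers of Rényi entropy [15], [16]. Near capacity we perturb Gaussian laws in a Hermite direction, an idea that Abbe and Zheng [17] applied to capacity problems.

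## II. Additive Noise Channels and Their Exponent Functions

The channel is $Y_i=X_i+Z_i$, where the real noise variables $Z_i$ are i.i.d. with law $P$ and independent of the input. A code of length $n$ consists of $M$ codewords, each satisfying $\sum_i x_i^2\le n\Gamma$, and $M$ disjoint Borel decoding sets. The code may depend on $P$.

Let $\mathrm P_{\rm c}$ be the average probability of correct decoding. For $R,\Gamma>0$, let $G^{(n)}(R,\Gamma|P)$ be the infimum of $-\frac1n\log \mathrm P_{\rm c}$ over codes with $M\ge e^{nR}$. Logarithms are natural.

**Property 1.**

a) The limit $G^*(R,\Gamma|P)=\lim_nG^{(n)}(R,\Gamma|P)$ exists, equals the infimum over $n$, and lies in $[0,R]$.

b) $G^*$ is convex in $(R,\Gamma)$ and nonincreasing in $\Gamma$. It is nondecreasing and 1-Lipschitz in $R$.

c) $G^*$ is unchanged if the noise is multiplied by $c>0$ and $\Gamma$ by $c^2$.

These standard facts follow by concatenating codes, appending messages that are never decoded, and rescaling.

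Write $\phi_v$ for the centered Gaussian density of variance $v$, and $\|p\|_t=(\int p^t)^{1/t}$. Set
$$\gamma=\Gamma/\sigma^2,\qquad C=C(\Gamma)=\tfrac12\log(1+\gamma),\qquad G(R,\Gamma|\sigma^2)=G^*(R,\Gamma|\phi_{\sigma^2}).$$

**Theorem 1 (Shannon [1]; see also [2]).** If $\mathrm E_PZ^2\le\sigma^2$, every rate below $C$ is achievable. In particular, $G^*(R,\Gamma|P)=0$ for $R\le C$.

On the set $\mathcal D=\{(\rho,\nu):\nu>0,\ \frac{\nu}{1+\nu}<\rho<1\}$, define
$$\Omega_0(\rho,\nu)=\frac12\log(1+\nu)+\frac\rho2\log\frac\rho\nu+\frac{1-\rho}2\log(1-\rho),$$
$$L^{(\rho,\nu)}=\rho R-\frac{\nu\gamma}2-\Omega_0(\rho,\nu).$$

**Theorem 2 (Oohama [5]).** We have $G(R,\Gamma|\sigma^2)=\sup_{\mathcal D}L^{(\rho,\nu)}$. For $R>C$ the supremum is positive, and it is attained where
$$\rho=\frac{\nu}{1+\nu}+\nu\gamma,\qquad R=\frac12\log\frac{1+\gamma(1+\nu)}{1-\gamma\nu(1+\nu)}.\tag{1}$$

Expanding at $\nu=0$ shows that, as $r=R-C\downarrow0$,
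$$\rho\sim\frac rV,\qquad G\sim\frac{r^2}{2V},\qquad\text{where } V=\frac{\gamma(2+\gamma)}{2(1+\gamma)^2}.\tag{2}$$

The object of this paper is the *worst exponent*
$$G_{\rm w}(R,\Gamma|\sigma^2)=\sup\{G^*(R,\Gamma|P):\mathrm E_PZ^2\le\sigma^2\}.\tag{3}$$

The supremum is unchanged if $P$ is required to have a density. Indeed, adding a small independent Gaussian variable to the noise cannot decrease $G^*$. The rescaling that restores the second moment changes $G^*$ by $o(1)$, because convex functions of $\Gamma$ with values in $[0,R]$ are locally equi-Lipschitz.

## III. Main Results

We begin with the structure of the worst noise.

**Theorem 3.** Let $R>C$. The supremum in (3) is attained, and every maximizer satisfies
$$\frac{Z^2}{\sigma^2}\le1+\frac{e^{2R}-1-\gamma}{\gamma\,G(R,\Gamma|\sigma^2)}\quad\text{almost surely.}\tag{4}$$
In particular, $G_{\rm w}(R,\Gamma|\sigma^2)>G(R,\Gamma|\sigma^2)$.

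The next theorem describes the noises for which the Gaussian formula is a guarantee. Call a density $p$ *regular* if $p(z)\le\bar p(|z|)$ for some bounded, nonincreasing, integrable function $\bar p$. Every bounded unimodal density is regular.

**Theorem 4.** If a density $p$ satisfies $\|p\|_t\ge\|\phi_{\sigma^2}\|_t$ for all $t>1$, then
$$G^*(R,\Gamma|p)\le G(R,\Gamma|\sigma^2)\quad\text{for all }R,\Gamma>0.$$
For regular $p$, the converse holds as well.

The condition says that no Rényi entropy of $p$ of order above one exceeds its Gaussian counterpart. It leads to sharp bounds for the whole class.

**Theorem 5.** For all $R,\Gamma>0$,
$$G_{\rm w}(R,\Gamma|\sigma^2)\le G\Big(R,\Gamma\,\Big|\,\frac6\pi\sigma^2\Big),\qquad G_{\rm w}(R,\Gamma|\sigma^2)\le G(R,\Gamma|\sigma^2)+\frac12\log\frac6\pi .$$
Each inequality fails for some $(R,\Gamma)$ if $6/\pi$ is replaced by a smaller positive constant.

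We now evaluate $G_{\rm w}$ in two limits. For $0<\tau\le1$, let $p_\tau$ be the density proportional to
$$\Big(1-\frac{\tau z^2}{2+\tau}\Big)^{1/\tau-1}\quad\text{on } z^2<\frac{2+\tau}{\tau}.$$
It has variance one, and $p_1$ is uniform. With $\mathrm B$ the beta function, set
$$g(\tau)=\log\Big(1+\frac\tau2\Big)+\tau\log\Big[\sqrt{\frac{2+\tau}{2\pi e\tau}}\;\mathrm B\Big(\frac12,1+\frac1\tau\Big)\Big].$$

**Theorem 6.** For fixed $r>0$,
$$\lim_{\Gamma\to\infty}G_{\rm w}(C+r,\Gamma|\sigma^2)=\max_{0<\tau\le1}\{\tau r+g(\tau)\}.\tag{5}$$
If $\tau$ is a maximizer, the noise $\sigma Z$ with $Z\sim p_\tau$ attains this limit. For $r\ge r_0=\frac12\log(6\pi)-\frac76\approx0.3016$, the maximum is at $\tau=1$ and equals $r-\frac12\log\frac{\pi e}6$.

The corresponding Gaussian limit is $G_\infty(r)=r-\frac12(1-e^{-2r})$, which has no linear part.

**Theorem 7.** For every fixed $\gamma>0$, as $r\downarrow0$,
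$$G_{\rm w}(C+r,\Gamma|\sigma^2)-G(C+r,\Gamma|\sigma^2)=\Big(\frac{3\gamma(1+\gamma)^2}{2(2+\gamma)^3}+o(1)\Big)r^3 .$$

Finally we give the counterpart of Theorem 5 below capacity. Let $E^*(R,\Gamma|p)$ be the limit inferior of $-\frac1n\log$ of the optimal error probability. Gallager [18, Secs. 7.3–7.4] showed that $E^*\ge E_{\rm r}$, where
$$E_{\rm r}(R,\Gamma|p)=\sup_{\substack{0<\varrho\le1\\0\le\lambda<1/(2\Gamma)}}\Big\{-\varrho R-\log\int\big(f_\lambda*p^{1/(1+\varrho)}\big)^{1+\varrho}\Big\}\tag{6}$$
and $f_\lambda(x)=\phi_\Gamma(x)e^{\lambda(x^2-\Gamma)}$. For Gaussian noise this bound is tight between the critical rate and capacity.

**Theorem 8.** Every density $p$ with second moment at most $\sigma^2$ satisfies
$$E^*(R,\Gamma|p)\ge E_{\rm r}(R,\Gamma|\phi_{\pi\sigma^2/2})\quad\text{for all }R,\Gamma>0.$$
This statement fails for every positive factor smaller than $\pi/2$.

## IV. Proofs of Results

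We take $\sigma^2=1$, so that $\gamma=\Gamma$, and write $\phi=\phi_1$. Throughout, $N$ is a standard normal variable, and
$$\alpha=\frac1{1-\rho},\qquad t=\frac1{1-\tau},\qquad \|\phi_c\|_t=(2\pi c)^{-\tau/2}(1-\tau)^{(1-\tau)/2}.\tag{7}$$

### A. Preliminaries

Define the Legendre transform
$$\Omega(\rho,\nu|p)=\sup_{R,\Gamma>0}\Big\{\rho R-\frac{\nu\Gamma}2-G^*(R,\Gamma|p)\Big\}.$$
It is convex and nonnegative, and it vanishes at $(0,0)$. It is nondecreasing in $\rho$ and nonincreasing in $\nu$. By Property 1 b), each $(R,\Gamma)$ has a *supporting pair* $(\rho,\nu)\in[0,1]\times[0,\infty)$, for which
$$G^*(R,\Gamma|p)=\rho R-\frac{\nu\Gamma}2-\Omega(\rho,\nu|p).\tag{8}$$

The next two lemmas are the usual direct and converse bounds [3]–[5], in the forms we need.

**Lemma 1.** Let $0<\rho<1$ and $\nu>0$. Let $q$ be a positive density, and let $b\ge0$ satisfy $\int b(x|y)\,dx\le1$ for all $y$. Then
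$$e^{\Omega(\rho,\nu|p)}\ge\iint q(x)^{1-\rho}\,b(x|y)^\rho\, e^{-\nu x^2/2}\,p(y-x)\,dx\,dy,\tag{9}$$
$$e^{\Omega(\rho,\nu|p)}\ge\int\Big[\int q(x)e^{-\alpha\nu x^2/2}p(y-x)^\alpha\, dx\Big]^{1/\alpha}dy.\tag{10}$$

The proof is in Appendix A.

**Lemma 2.** Let $0<\rho<1$, let $Q$ be a positive density, and let $c_1\ge0$. If
$$\frac1\alpha\log\int p(y-x)^\alpha Q(y)^{1-\alpha}dy\le c_0+c_1x^2\quad\text{for all }x,$$
then $G^*(R,\Gamma|p)\ge\rho R-c_0-c_1\Gamma$.

*Proof:* By Hölder's inequality, a message with decoding set $D$ is decoded correctly with probability at most $e^{n(c_0+c_1\Gamma)}Q^n(D)^\rho$. By concavity, the average of $Q^n(D)^\rho$ over $M$ disjoint sets is at most $M^{-\rho}$. ∎

For $(\rho,\nu)\in\mathcal D$, put
$$\tau=\rho-\frac\nu{1+\nu},\qquad\theta=\frac\tau\nu,$$
$$\xi=(1+\nu)(1-\rho)=1-(1+\nu)\tau,\qquad s=\frac{(1+\nu)\rho}\nu=1+(1+\nu)\theta .$$

The Gaussian test channel of [5] is $T(y|x)=\phi_\xi(y-(1+\nu)x)$. With input density $\phi_\theta$, its output density is $\phi_s$. The difference $Z=Y-X$ has variance $1-\tau$, and $\mathrm E XZ=\tau$. Comparing quadratic forms gives
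$$\phi(y-x)\,e^{-\nu x^2/2}=e^{\Omega_0}\,T(y|x)^{1-\rho}\phi_s(y)^\rho .\tag{11}$$
Integrating (11) at $x=0$ and using Hölder's inequality shows that $\Omega_0\ge0$.

### B. Comparison with Gaussian noise

We use the sharp Young inequality and its reverse [11], [12]. Let $1/t_1+1/t_2=1+1/t_3$, and consider the ratio
$$\frac{\|f_1*f_2\|_{t_3}}{\|f_1\|_{t_1}\|f_2\|_{t_2}}$$
over nonnegative functions. A pair of centered Gaussian functions with variances in the ratio $|1-1/t_1|:|1-1/t_2|$ maximizes it if all $t_i>1$. Such a pair minimizes it if all $t_i\in(0,1)$.

**Proposition 1.** For every density $p$ and every $(\rho,\nu)\in\mathcal D$,
$$\Omega(\rho,\nu|p)\ge\Omega_0(\rho,\nu)+\log\frac{\|p\|_t}{\|\phi\|_t}.\tag{12}$$
Consequently, if $d\ge0$ and $\|p\|_t\ge e^{-d(\tau)}\|\phi\|_t$ for all $\tau\in(0,1)$, then
$$G^*(R,\Gamma|p)\le\sup_{\mathcal D}\{L^{(\rho,\nu)}+d(\tau)\}.\tag{13}$$

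*Proof:* Take $q=\phi_\theta$ in (10), and set $f_1(x)=\phi_\theta(x)e^{-\alpha\nu x^2/2}$ and $t_3=1/\alpha$. The right side of (10) is then $\|f_1*p^\alpha\|_{t_3}^{1/\alpha}$. By (11), it equals $e^{\Omega_0}$ when $p=\phi$.

The Gaussian functions $f_1$ and $\phi^\alpha$ have variances $(1-\rho)(s-1)$ and $1-\rho$. They therefore form a minimizing pair for the exponents given by
$$\frac1{t_1}-1=(\alpha-1)\frac{s-1}s,\qquad\frac1{t_2}-1=\frac{\alpha-1}s .$$
Since $1/(\alpha t_2)=1-\rho+\rho/s=1-\tau$, we have $\|p^\alpha\|_{t_2}^{1/\alpha}=\|p\|_t$. This proves (12). The case $\|p\|_t=\infty$ follows by truncation.

For (13), take a supporting pair $(\rho,\nu)$. If $\rho>\nu/(1+\nu)$, approach it by points of $\mathcal D$ with $\rho'\uparrow\rho$ and $\nu'\downarrow\nu$. Then (8), (12) and the monotonicity of $\Omega$ give (13).

Otherwise $\Omega\ge0$ gives $G^*\le\frac\nu{1+\nu}R-\frac{\nu\Gamma}2$. This bound is zero if $\nu=0$. If $\nu>0$, it is the limit of $L^{(\rho',\nu)}$ as $\rho'\downarrow\nu/(1+\nu)$. In both cases it is at most $G=\sup_{\mathcal D}L$. ∎

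### C. Proof of Theorem 3

By inner regularity, decoding sets can be replaced by disjoint compact sets at arbitrarily small loss. These can then be enlarged to disjoint open sets. For open decoding sets, $\mathrm P_{\rm c}$ is lower semicontinuous in $P$ under weak convergence. Hence $G^*=\inf_nG^{(n)}$ is upper semicontinuous, and it attains its maximum on the weakly compact set $\{P:\mathrm E_PZ^2\le1\}$.

Let $P$ be a maximizer, and let $B^2>1$ be the right side of (4). Suppose that $\eta=P(|Z|>B)>0$. The law $P'$ of $Z$ given $|Z|\le B$ has second moment less than
$$v=\frac{1-\eta B^2}{1-\eta}\in(0,1).$$
Put $\Gamma_R=e^{2R}-1>\Gamma$. Then
$$\begin{aligned}
G_{\rm w}&\overset{(a)}\ge G^*(R,v\Gamma|P')\overset{(b)}\ge G^*(R,v\Gamma|P)+\log(1-\eta)\\
&\overset{(c)}\ge G_{\rm w}+\frac{(1-v)\Gamma\, G_{\rm w}}{\Gamma_R-\Gamma}+\log(1-\eta)\\
&\overset{(d)}\ge G_{\rm w}+\frac\eta{1-\eta}+\log(1-\eta)>G_{\rm w}.
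\end{aligned}$$
Step (a) is rescaling. Step (b) uses $P'\le P/(1-\eta)$. Step (c) uses convexity in $\Gamma$ and the fact that $G^*(R,\Gamma_R|P)=0$ by Theorem 1. Step (d) uses $G_{\rm w}\ge G$ and the definitions of $B$ and $v$.

This contradiction proves (4). The Gaussian law is unbounded, so it is not a maximizer. ∎

### D. Proofs of Theorems 4, 5 and 6

Set
$$\chi(\tau)=\tfrac12[\tau+(1-\tau)\log(1-\tau)],\qquad \Delta=g+\chi .$$
The maximum of $\tau r-\chi(\tau)$ is $G_\infty(r)$, attained at $\tau=1-e^{-2r}$. The following lemma is proved in Appendix B.

**Lemma 3.** Let $p$ be a density with second moment at most one.

a) For $0<\tau<1$, we have $\|p\|_t\ge\|p_\tau\|_t=e^{-\Delta(\tau)}\|\phi\|_t$ and $0\le\Delta(\tau)\le\frac\tau2\log\frac6\pi$.

b) The function $g$ is concave, with $g(1)=-\frac12\log\frac{\pi e}6$ and $g'(1)=-r_0$.

c) For $\frac12\le t<1$, we have $\|p\|_t\le\|\phi_{\pi/2}\|_t$.

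**Lemma 4.** Fix $r>0$, put $R=C+r$, and let $\Gamma\to\infty$. For a regular density $p$ and $0<\rho<1$,
$$\liminf G^*(R,\Gamma|p)\ge\rho r-\chi(\rho)+\log\frac{\|\phi\|_\alpha}{\|p\|_\alpha}.\tag{14}$$
For a bounded function $d\ge0$,
$$\limsup\ \sup_{\mathcal D}\{L^{(\rho,\nu)}+d(\tau)\}\le\sup_{0<\tau<1}\{\tau r-\chi(\tau)+d(\tau)\}.\tag{15}$$

*Proof:* Let $Q_1(y)$ be the density proportional to $\bar p(|y|/2)+\bar p(0)e^{-y^2/(8\Gamma)}$. One of $|x|$ and $|z|$ is at least $|x+z|/2$. Hence there is a constant $c$ such that, for $\Gamma\ge1$,
$$p(z)e^{-x^2/(2\Gamma)}\le c\sqrt\Gamma\,Q_1(x+z).$$

Take $Q=(1-\epsilon)\phi_\Gamma+\epsilon Q_1$. For $|z|>K$, bound $Q(x+z)$ below by its second term. For $|z|\le K$, use its first term and $(x+z)^2\le(1+\epsilon)x^2+(1+1/\epsilon)K^2$. It follows that $\int p(z)^\alpha Q(x+z)^{1-\alpha}dz$ is at most
$$\Big[\sqrt{2\pi\Gamma}\,e^{\frac{(1+\epsilon)x^2}{2\Gamma}}\Big]^{\alpha-1}\Big\{\Big(\frac{e^{(1+1/\epsilon)K^2/(2\Gamma)}}{1-\epsilon}\Big)^{\alpha-1}\|p\|_\alpha^\alpha+\Big(\frac c\epsilon\Big)^{\alpha-1}\int_{|z|>K}p\Big\}.$$
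Apply Lemma 2, and let $\Gamma\to\infty$, $K\to\infty$ and $\epsilon\to0$ in this order. The resulting bound is $\rho r-\frac\rho2\log(2\pi e)-\log\|p\|_\alpha$. By (7), this is (14).

Since $\Omega_0\ge0$ and $\sup_{\mathcal D}L\ge0$, only points with $\nu=O(\Gamma^{-1}\log\Gamma)$ matter in (15). The inequality $\rho\log\frac{\nu(1+\Gamma)}\rho\le\nu(1+\Gamma)-\rho$ gives
$$L^{(\rho,\nu)}\le\rho r-\chi(\rho)+\nu/2 .$$
Now $|\rho-\tau|\le\nu$, and $\chi$ is uniformly continuous, so (15) follows. ∎

Taking $p=\phi$ and $d=0$ shows that $G(C+r,\Gamma|1)\to G_\infty(r)$.

*Proof of Theorem 4:* Sufficiency is (13) with $d=0$. Conversely, suppose that $p$ is regular and $\|p\|_t<\|\phi\|_t$ for some $t>1$. Apply (14) with $\alpha=t$ and $r=\frac12\log t$. Then $\liminf G^*>G_\infty(r)$, so $G^*>G$ for large $\Gamma$. ∎

*Proof of Theorem 6:* The upper bound in (5) follows from (13) and (15) with $d=\Delta$. The maximum exists because $g(0+)=0$ and the supremum is at least $G_\infty(r)>0$.

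For $\tau<1$, inequality (14) with $p=p_\tau$ and $\rho=\tau$ gives $\liminf G^*\ge\tau r+g(\tau)$. For $p_1$ we have $\|p_1\|_\alpha=12^{-\rho/2}$, and letting $\rho\uparrow1$ in (14) gives $r+g(1)$. The last assertion of the theorem follows from Lemma 3 b). ∎

*Proof of Theorem 5:* Lemma 3 a) and (7) give $\|p\|_t\ge\|\phi_{6/\pi}\|_t$ for all $t>1$. Theorem 4 then gives the first inequality. The second is (13) with $d=\frac12\log\frac6\pi$.

For sharpness, fix $c>0$ and a large $r$. As $\Gamma\to\infty$,
$$G_{\rm w}(C+r,\Gamma|1)-G(C+r,\Gamma|c)\to r-\frac12\log\frac{\pi e}6-G_\infty\Big(r+\frac12\log c\Big)=\frac12\log\frac6{\pi c}-\frac{e^{-2r}}{2c}.$$
If $c<6/\pi$, this is positive for large $r$. If $c=1$, it tends to $\frac12\log\frac6\pi$ as $r\to\infty$. ∎

### E. Proof of Theorem 7

Let $H_k$ be the monic Hermite polynomials, so that $H_4(z)=z^4-6z^2+3$. Write $\|f\|_\phi^2=\mathrm Ef(N)^2$. For $\omega>0$, we use the following bounded substitute for $-H_4$:
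$$f(z)=-\frac{3-4e^{2\omega^2}\cos2\omega z+e^{8\omega^2}\cos4\omega z}{8\omega^4}.$$
The expansion $e^{a^2/2}\cos az=\sum_k(-a^2)^kH_{2k}(z)/(2k)!$ shows that $\mathrm Ef(N)=\mathrm EN^2f(N)=0$. It also shows that $\|f+H_4\|_\phi\to0$ as $\omega\to0$.

Moreover, $\mathrm Ef(a+N)=-(\sin\omega a)^4/\omega^4\le0$. Using $\mathrm E\cos k(a+\sqrt vN)=e^{-k^2v/2}\cos ka$, we get, uniformly in $a\in\mathbb R$ and $0<v\le1$,
$$\begin{aligned}\mathrm Ef(\sqrt vN)&=-3(1-v)^2+O((1-v)^3),\\ \mathrm Ef(a+\sqrt vN)&\le\mathrm Ef(\sqrt vN)+O((1-v)a^2).\end{aligned}\tag{16}$$

In this subsection $(\rho,\nu)\in\mathcal D$ tends to zero with $\theta\to\Gamma$. Thus $\rho$, $\nu$ and $\tau$ have the same order, and $\tau/\rho\to\Gamma/(1+\Gamma)$. Set
$$\epsilon=\frac{\tau^2}{8\rho}.$$
Implied constants may depend on $\Gamma$, on $\omega$, and on the parameter $\eta$ introduced below. If $\rho\sim r/V$, then
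$$\frac3{16}\,\frac{\tau^4}\rho\sim\frac{3\Gamma(1+\Gamma)^2}{2(2+\Gamma)^3}\,r^3.\tag{17}$$

*The lower bound.* Take the pair (1), for which $\theta=\Gamma$. For small $r$, the function $p=(1+\epsilon f)\phi$ is a density with second moment one. By (11),
$$\int p(y-x)^\alpha\phi_s(y)^{1-\alpha}dy=e^{\alpha(\Omega_0+\nu x^2/2)}\,\mathrm E(1+\epsilon f(Z_x))^\alpha,\qquad Z_x=\nu x+\sqrt\xi N.$$
Since $f^2$ is a finite sum of cosines, $\mathrm Ef(Z_x)^2=\|f\|_\phi^2+O(\rho+\nu^2x^2)$. Taylor's formula and (16) now give, uniformly in $x$,
$$\begin{aligned}\frac1\alpha\log\mathrm E(1+\epsilon f(Z_x))^\alpha&\le\epsilon\,\mathrm Ef(Z_x)+\frac{\alpha-1}2\epsilon^2\,\mathrm Ef(Z_x)^2+O(\rho^4)\\&\le-3\epsilon\tau^2+\frac\rho2\epsilon^2\|f\|_\phi^2+O(\rho^4(1+x^2)).\end{aligned}$$
By Lemma 2,
$$G_{\rm w}\ge G+\Big(\frac38-\frac{\|f\|_\phi^2}{128}\Big)\frac{\tau^4}\rho-O(\rho^4).$$
As $\omega\to0$, we have $\|f\|_\phi^2\to24$, so the coefficient tends to $3/16$. The lower bound follows from (2) and (17).

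*The upper bound.* Inequality (12) alone loses a factor $(1+\Gamma)/\Gamma$ in the coefficient. We remove this loss by also using a non-Gaussian input, chosen to keep the output almost Gaussian.

**Proposition 2.** In the above limit, uniformly over densities $p$ with second moment at most one,
$$\Omega(\rho,\nu|p)\ge\Omega_0(\rho,\nu)-\Big(\frac3{16}+o(1)\Big)\frac{\tau^4}\rho .$$

*Proof:* Let $(X,Y)$ have density $\phi_\theta(x)T(y|x)$, and write $Z=Y-X=\sqrt{1-\tau}\,N$. The conditional density $b_0(x|y)$ of $X$ is Gaussian with mean $cy$, where $c=1-1/s$, and a constant variance $v$. Hence
$$\mathrm E[\cos(kX+k'Z)\mid Y=y]=e^{-(k-k')^2v/2}\cos\big((ck+(1-c)k')y\big).$$

Since $c$ stays away from zero, there are finite cosine sums $u_1,u_2$, with bounded frequencies and coefficients, such that
$$\mathrm E[u_1(X)|Y]=-\mathrm E[f(Z)|Y],\qquad\mathrm E[u_2(X)|Y]=-\mathrm E[u_1(X)f(Z)|Y].$$
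Put $u=1+\epsilon u_1+\epsilon^2u_2$. Then $\mathrm E[u(X)(1+\epsilon f(Z))\mid Y]=1+O(\rho^3)$, uniformly in $Y$.

Given $Z=z$, the variable $X$ is Gaussian with mean $\tau z/(1-\tau)$ and variance $\theta-\tau^2/(1-\tau)$. Therefore
$$\mathrm E[u_j(X)|Z=z]=\mathrm Eu_j(X)+O(\rho^2(1+z^2)).$$
By (16), $\mathrm Ef(Z)=O(\rho^2)$, and it follows that $\bar u=\mathrm Eu(X)=1+O(\rho^3)$.

Define $\zeta(z)=\log(\mathrm E[u(X)|Z=z]/\bar u)$. This function is bounded and $\mathrm Ee^{\zeta(Z)}=1$. Hence
$$\zeta(z)=O(\rho^3(1+z^2)),\qquad\mathrm E\zeta(Z)=O(\rho^6).\tag{18}$$

Apply (9) with
$$q=\frac{\phi_\theta\, u}{\bar u},\qquad b(x|y)=\frac{b_0(x|y)\,u(x)\,(1+\epsilon f(y-x))}{\bar u\,(1+K\rho^3)},$$
where the constant $K$ is large enough that $\int b(x|y)\,dx\le1$. Put $J=e^{\Omega(\rho,\nu|p)-\Omega_0}$ and $\ell=p/\phi$. By (11) and (12),
$$J\ge e^{-O(\rho^4)}\,\mathrm E\big[\ell\,(1+\epsilon f)^\rho e^{\zeta}\big],\qquad J\ge(\mathrm E\,\ell^t)^{1/t},\tag{19}$$
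with all functions evaluated at $Z$. The second bound uses that $Z$ has density $\phi_{1-\tau}=\phi^t/\|\phi\|_t^t$.

The moment constraint enters through
$$w_\tau(z)=\max\Big\{0,\,1-\frac\tau2(z^2-1)\Big\},\qquad\int p\,w_\tau\ge1.\tag{20}$$
Fix $0<\eta<1$ and set
$$S=\frac1{\eta\tau}\Big[\log\frac{w_\tau\phi}{\phi_{1-\tau}}-(1-\eta)\big(\rho\log(1+\epsilon f)+\zeta\big)\Big](Z).$$
Then (20) says that
$$1\le\mathrm E\Big[\big(\ell\,(1+\epsilon f)^\rho e^\zeta\big)^{1-\eta}\,\ell^{\,\eta}\,e^{\eta\tau S}\Big].$$
Apply Hölder's inequality with exponents $1/(1-\eta)$, $t/\eta$ and $1/(\eta\tau)$, and then use (19). This gives
$$-\log J\le\eta\tau\log\mathrm Ee^S+O(\rho^4).\tag{21}$$

The right side of (21) does not depend on $p$, and it remains to expand it. On the event $|N|\le\rho^{-1/10}$, Taylor's formula gives
$$\log\frac{w_\tau\phi}{\phi_{1-\tau}}(Z)=-\frac{\tau^2}8H_4(N)+\tau^3U+O(\rho^4(1+N^8)),$$
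where
$$U=\tfrac14N^2(N^2-1)-\tfrac1{24}(N^2-1)^3-\tfrac16,\qquad \mathrm EU=\tfrac12-\tfrac13-\tfrac16=0.$$
On this event $S=o(1)$ uniformly, and
$$\eta S=-\frac\tau8\big[H_4(N)+(1-\eta)f(Z)\big]+\tau^2U+(1-\eta)\Big[\frac{\tau^3f(Z)^2}{128\rho}-\frac{\zeta(Z)}\tau\Big]+O(\rho^3(1+N^8)).$$

Everywhere, the inequality $\log w_\tau(z)\le-\frac\tau2(z^2-1)$ implies $S\le O(\rho(1+N^2))$. The complementary event therefore contributes less than any power of $\rho$ to $\mathrm Ee^S$. Expanding $e^S$ to second order and using (16) and (18), we obtain
$$\eta\tau\log\mathrm Ee^S=\frac{(1-\eta)\|f\|_\phi^2}{128}\,\frac{\tau^4}\rho+\frac{\|H_4+(1-\eta)f\|_\phi^2}{128\,\eta}\,\tau^3+O(\rho^4).$$
As $\omega\to0$, the two coefficients tend to $\frac3{16}(1-\eta)$ and $\frac3{16}\eta$. Since $\eta$ is arbitrary, the proposition follows. ∎

To finish the proof of Theorem 7, choose for each $r$ a density $p$ with second moment at most one such that
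$$G^*(C+r,\Gamma|p)\ge\max\{G,\ G_{\rm w}-r^4\}>0.$$
Let $(\rho,\nu)$ be a supporting pair. We must show that Proposition 2 applies to it and that $\rho\sim r/V$.

By Theorem 1, $\Omega(\rho,\nu|p)\ge\rho C(\Gamma')-\nu\Gamma'/2$ for every $\Gamma'>0$. Hence (8) gives
$$0<\rho\,[r+C(\Gamma)-C(\Gamma')]+\frac\nu2(\Gamma'-\Gamma).$$
Taking $\Gamma'=\Gamma$ shows that $\rho>0$. Taking $\Gamma'=\Gamma\pm\sqrt r$ shows that $\nu/\rho\to1/(1+\Gamma)$.

Let $(\rho',\nu')$ be the multiple of $(\rho,\nu)$ with $\rho'=\min\{\rho,\sqrt r\}$. For small $r$ it lies in $\mathcal D$, and its value of $\theta$ tends to $\Gamma$. The function
$$F(a,b)=aR-b\Gamma/2-\Omega(a,b|p)$$
is concave, zero at the origin, and positive at $(\rho,\nu)$. Therefore
$$0<F(\rho',\nu')\overset{(a)}\le L^{(\rho',\nu')}+O(\rho'^3)\overset{(b)}\le\rho'r-\Big(\frac12+o(1)\Big)V\rho'^2.\tag{22}$$
Step (a) is Proposition 2. Step (b) uses $L^{(\rho',\nu')}\le G$ at the rate $C+V\rho'$, together with (2).

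It follows that $\rho'=O(r)$, so $(\rho',\nu')=(\rho,\nu)$ for small $r$. Now $F(\rho,\nu)\ge G\sim r^2/(2V)$, and (22) gives $(r-V\rho)^2=o(r^2)$. Finally, Proposition 2 and $L^{(\rho,\nu)}\le G$ yield
$$G_{\rm w}\le G+\Big(\frac3{16}+o(1)\Big)\frac{\tau^4}\rho+r^4.$$
By (17), this is the required bound. ∎

### F. Proof of Theorem 8

Fix $\varrho$ and $\lambda$ in (6), and put $t_3=1+\varrho$. Split $1-1/t_3$ into two parts $1-1/t_1$ and $1-1/t_2$, in proportion to the variances of $f_\lambda$ and $\phi_{\pi/2}^{1/t_3}$. These two Gaussian functions then form a maximizing pair in Young's inequality, and $t=t_2/t_3\in(\frac12,1)$. Hence
$$\int\big(f_\lambda*p^{1/t_3}\big)^{t_3}\le\frac{\|p\|_t}{\|\phi_{\pi/2}\|_t}\int\big(f_\lambda*\phi_{\pi/2}^{1/t_3}\big)^{t_3}.$$
Lemma 3 c) now gives the stated inequality.

For sharpness, take $p(z)=2/[\pi(1+z^2)^2]$, which has variance one. Let $\tilde Z$ have the Cauchy density $\tilde p(z)=1/[\pi(1+z^2)]$. Its differential entropy is $h(\tilde Z)=\log4\pi$, and $D(\tilde p\|p)=\log2$.

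Let $X$ be independent of $\tilde Z$ with $\mathrm EX^2\le\Gamma$, and put $W=(X+\tilde Z)/\sqrt\Gamma$. Given $|\tilde Z|\le\Gamma^{1/4}$, the second moment of $W$ is at most $1+\Gamma^{-1/2}$. The complementary event has vanishing probability. Given that event, the entropy of $W$ is at most $\log\pi$ plus the conditional mean of $\log(1+W^2)$, which is bounded. Thus $h(W)\le\frac12\log(2\pi e)+o(1)$ uniformly in $X$. The channel with noise $\tilde p$ therefore has capacity at most $\frac12\log\frac{e\Gamma}{8\pi}+o(1)$.

Fix $\epsilon>0$, take $\Gamma$ large, and set $R=\frac12\log\frac{e\Gamma}{8\pi}+\epsilon$. By Fano's inequality, the error probability under $\tilde p$ stays away from zero. The law of large numbers for $\sum_i\log(\tilde p/p)(\tilde Z_i)$ then gives $E^*(R,\Gamma|p)\le\log2$.

On the other hand, take $\varrho=1$ and $\lambda=1/(4\Gamma)$ in (6). This gives
$$E_{\rm r}(R,\Gamma|\phi_c)\ge-R-\log\big(\|f_\lambda\|_2^2\,\|\sqrt{\phi_c}\|_1^2\big)=\frac12\log\frac{2\pi}c-\epsilon .$$
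If $c<\pi/2$ and $\epsilon$ is small, this exceeds $\log2$. ∎

## Appendix

### A. Proof of Lemma 1

Let $X\sim q$, $Y=X+Z$, and $A=\log[b(X|Y)/q(X)]$. Draw $\lceil e^{nR}\rceil$ codewords independently from $q^n$. Decode a message if it is the only one whose summed score $\sum_iA_i$ is at least $nR+\log2$.

Given the output, an independent codeword passes this test with probability at most $\frac12e^{-nR}$, by Markov's inequality. Replace the codewords that violate the power constraint by zero, keeping the decoding sets. Then some code satisfies
$$\mathrm P_{\rm c}\ge\frac12\Pr\Big\{\sum_iA_i\ge nR+\log2,\ \sum_iX_i^2\le n\Gamma\Big\}.$$

Tilt the law of $(X,Y)$ by the density $e^{\rho A-\nu X^2/2}\,1\{|A|,|X|\le K\}/J_K$, where $J_K$ is the normalizer. Write $\tilde{\mathrm E}$ for the tilted expectation. If $0<R<\tilde{\mathrm E}A$ and $\Gamma>\tilde{\mathrm E}X^2$, the law of large numbers under the tilted law gives
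$$G^*(R,\Gamma|p)\le\rho\,\tilde{\mathrm E}A-\frac\nu2\tilde{\mathrm E}X^2-\log J_K .$$
Hence $\Omega\ge\log J_K$ when $\tilde{\mathrm E}A>0$.

The right side of the last display is a divergence, so it is nonnegative. When $\tilde{\mathrm E}A\le0$, this gives $\log J_K\le0\le\Omega$. Letting $K\to\infty$ proves (9).

For (10), take $b(x|y)$ proportional to $q(x)e^{-\alpha\nu x^2/2}\min\{p(y-x),K\}^\alpha$ in (9), and let $K\to\infty$. ∎

### B. Proof of Lemma 3

The extremal densities below are those of [15], [16]. Let $\psi$ be the digamma function. Jensen's inequality for the density $2au^{2a-1}$ on $[0,1]$ gives
$$\psi\big(a+\tfrac12\big)-\psi(a)=2\int_0^1\frac{u^{2a-1}}{1+u}\,du\ge\frac{2a+1}{a(4a+1)}.\tag{23}$$

*Part a).* By (20) and Hölder's inequality, $1\le\|p\|_t\|w_\tau\|_{1/\tau}$, with equality for $p=p_\tau$. Evaluating the beta integral gives $\log(\|\phi\|_t\|w_\tau\|_{1/\tau})=\Delta(\tau)$. The choice $p=\phi$ shows that $\Delta\ge0$.

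Put $m=1/\tau$ and $\Lambda(m)=m\,g(1/m)$. Then
$$\Lambda'(m)=\log\Big(1+\frac1{2m}\Big)-\psi\big(m+\tfrac32\big)+\psi(m+1).\tag{24}$$
By (23),
$$\frac1{2m}-\psi\big(m+\tfrac32\big)+\psi(m+1)\le\frac{3m+5}{2m(m+1)(4m+5)}\le\frac3{8m^2}.$$
Since $(1-\tau)(1+\tau/2)^2=1-\frac34\tau^2-\frac14\tau^3$, we obtain
$$\frac d{dm}\,\frac{\Delta(\tau)}\tau=\Lambda'(m)+\frac12\log(1-\tau)+\frac\tau2\le\frac12\log\Big(1-\frac34\tau^2-\frac14\tau^3\Big)+\frac38\tau^2<0.$$
Thus $\Delta(\tau)/\tau\le\Delta(1)=\frac12\log\frac6\pi$.

*Part b).* Equation (24) can be written as
$$\Lambda'(m)=\int_m^{m+1/2}\Big[\frac1x-\psi'(x+1)\Big]dx .$$
The integrand equals $\int_0^\infty e^{-xy}\big(1-\frac y{e^y-1}\big)dy$, which decreases in $x$. Hence $g''(\tau)=m^3\Lambda''(m)<0$. Finally,
$$g(1)=\Lambda(1)=\tfrac12\log\tfrac6{\pi e},\qquad\Lambda'(1)=\log6-\tfrac53,\qquad g'(1)=\Lambda(1)-\Lambda'(1)=-r_0 .$$

*Part c).* Put $k=t/(1-t)\ge1$ and $w(z)=1+(z^2-1)/(2k)$. Since $\int pw\le1$, Hölder's inequality gives $\|p\|_t^k\le\int w^{-k}$. Define
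$$\Phi(k)=\log\frac{\int w^{-k}}{\|\phi\|_t^k}=\log\frac{(1-\frac1{2k})^{-k}\sqrt{2k-1}\;\mathrm B(\frac12,k-\frac12)}{\sqrt{2\pi}\,(1+\frac1k)^{(k+1)/2}} .$$
Then $\Phi(1)=\frac12\log\frac\pi2$. By (7), it suffices to show that $\Phi$ decreases.

Put $x=1/k$ and $y=\frac34x^2-\frac14x^3\in(0,\frac12]$. Then
$$\Phi'(k)=-\frac12\log(1-y)+\frac x2-\big[\psi(k)-\psi(k-\tfrac12)\big].$$
By (23), the bracket is at least
$$\frac{x/2}{(1-x/2)(1-x/4)}\ge\frac x2+\frac38x^2+\frac7{32}x^3 .$$
Using $-\log(1-y)\le y+y^2$, we get $\Phi'(k)\le-\frac{11}{32}x^3+\frac9{32}x^4<0$. ∎
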